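# The exact detection level of a sparse principal component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a $k$-sparse principal component from $n$ Gaussian observations in dimension $p$. We find the minimax detection level, with its exact constant, whenever $n\to\infty$ and $k/p\to0$. No relation between $n$ and $(k,p)$ is assumed. The level changes form at $k=n$, at $k=n^{3/4}p^{1/4}$ and at $k\approx0.23\sqrt{np}$. The sparse eigenvalue attains it before the first of these points, and the ordinary largest eigenvalue attains it after the last. Below this level, the minimax error is asymptotically the same as without any sparsity assumption. We also determine the finite sample detection level, up to universal constants, for all $n,p,k$ and all error probabilities $\delta\le1/2$.

*Key words and phrases.* Sparse principal component analysis, spiked covariance model, minimax testing, sharp detection boundary, higher criticism, interpolation method.

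## 1. Introduction

In the sparse spiked model of Johnstone and Lu (2009), one observes $n$ independent vectors with distribution $\mathcal N(0,I_p+\theta vv^\top)$, where the unit vector $v$ has at most $k$ nonzero entries. How large must $\theta$ be for this sample to be distinguishable from white noise?

Berthet and Rigollet (2013) showed that the $k$-sparse eigenvalue succeeds at a level with leading term $4\sqrt{k\log(9ep/k)/n}$, provided this level is at most one. They proved a lower bound of order $1\wedge\sqrt{k\log(1+p/k^2)/n}$, which Cai, Ma and Wu (2015) raised to order $1\wedge\sqrt{k\log(ep/k)/n}$. These results give the order of the detection level when $n\gtrsim k\log(ep/k)$.

For smaller samples, the closest work is that of Verzelen and Arias-Castro (2017) on two-component Gaussian mixtures. Their asymptotic lower bound contains the term $(k/n)\log(1+\sqrt{enp}/k)$, and they point out a logarithmic gap between this bound and their tests when $k$ is near $\sqrt{np}$. Jin, Ke and Wang (2017) find the polynomial order of the detection level in a similar model.

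Exact constants are known in particular regimes or in neighboring models. Onatski, Moreira and Hallin (2013) treat $k=p\asymp n$. When $k$, $n$ and $p$ are proportional and $v$ has a given prior, Perry et al. (2018) bound the detection threshold and Miolane (2017) computes the mutual information. Barbier and Macris (2019) take $p\asymp n$ with $k/p$ vanishing slowly enough, and locate an estimation transition at $2\sqrt{k\log(p/k)/n}$. For sharp results under additive Gaussian noise, see Banks et al. (2018) and Niles-Weed and Zadik (2020). Submatrix detection is studied by Butucea and Ingster (2013), and in finite samples by Knight and Chhor (2026).

We improve on these results in two ways. First, we identify the exact detection level under the sole conditions $n\to\infty$ and $k/p\to0$. Let $h(x)=x-\log(1+x)$ for $x>-1$, let $h^{-1}$ be its inverse on $[0,\infty)$, and define
$$
\mathsf s(\gamma)=\inf_{0<q<1}\frac1q\operatorname{arcosh}\bigl(1+\gamma h(-q)\bigr),\qquad\gamma>0 .
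$$
The level is
$$
\theta^*=\begin{cases}
h^{-1}\Bigl(\dfrac{2k}{n}\log\dfrac pk\Bigr), & k\le n,\\[2mm]
\dfrac{2k}{n}\Bigl(\sqrt{\log(p/n)}-\sqrt{\log(k/n)}\Bigr)^2, & n<k\le n^{3/4}p^{1/4},\\[2mm]
\dfrac kn\,\mathsf s\Bigl(\dfrac{np}{k^2}\Bigr), & k>n^{3/4}p^{1/4}.
\end{cases}\tag{1.1}
$$
For any fixed $\eta>0$, the minimax error tends to zero above $(1+\eta)\theta^*$ (Theorem 4.2). Below $(1-\eta)\theta^*$ it stays away from zero, and it differs by $o(1)$ from the minimax error against all unit vectors $v$ (Theorem 5.2).

When $k\log(p/k)=o(n)$, (1.1) gives $\theta^*\sim2\sqrt{k\log(p/k)/n}$. The second line is the detection boundary of Ingster (1997) and Donoho and Jin (2004), for $k/n$ signals among $p/n$ coordinates. The third line equals the spectral threshold $\sqrt{p/n}$ exactly when $k\ge\sqrt{np/\gamma_0}$, for a constant $\gamma_0\approx18.8$.

Second, we show that for all $n,p,k$ and $\delta\le1/2$, the smallest $\theta$ that can be detected with error $\delta$ is, up to universal constants,
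$$
\bar\theta_\delta=\sqrt{\frac{k\log(ep/k)+\ell}{n}}+\frac{\delta^{-2/n}}{n}\Bigl[\ell+k\log\Bigl(1+\frac{\sqrt{(n+\ell)p}}{k}\Bigr)\Bigr],\qquad \ell=\log\frac1\delta
\tag{1.2}
$$
(Theorems 4.1 and 5.1). In the spiked model, this closes the logarithmic gap mentioned above. For example, let $n\to\infty$, $n\le\sqrt p$ and $k\sim\sqrt{np}/\log p$. The known guarantees for the sparse and the ordinary eigenvalue are then both of order $(k/n)\log p$, whereas $\theta^*\sim2(k/n)\log\log p$.

Our results are information-theoretic. Of the tests that we use, only the largest eigenvalue is claimed to be computable in polynomial time. When $n$ is bounded or $k$ is proportional to $p$, we obtain the order of the detection level but not its constant.

Section 2 sets up the problem. Section 3 studies $\theta^*$ and a free energy that governs the range $k\asymp\sqrt{np}$. The tests are constructed in Section 4 and the lower bounds are proved in Section 5. Standard inequalities are collected in the Appendix.

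**Notation.** We write $|x|_q$ for the $\ell_q$ norm of a vector, $|x|_0$ for the number of its nonzero entries, and $|x|_{(m)}^2$ for the sum of its $m$ largest squared entries. The set of $k$-sparse unit vectors of $\mathbf R^p$ is $\mathcal B_0(k)$. The uniform probability measure on the sphere $S^{n-1}$ is $dw$, and $R$ denotes the inner product of two independent uniform points of $S^{n-1}$. The standard normal density and tail function are $\phi$ and $\bar\Phi$. Total variation distance is $\mathrm{TV}$, and $\|\cdot\|_q$ is the $L^q$ norm under the null hypothesis. Throughout,
$$
\varepsilon=\frac kp,\qquad L=\log\frac pk,\qquad L_1=L+1,\qquad\gamma=\frac{np}{k^2},\qquad b=\Bigl(\log\frac kn\Bigr)_+ .
$$

## 2. Statement of the testing problem

Let $\mathbf X$ be an $n\times p$ matrix whose rows are independent copies of a vector $X$, and let $\hat\Sigma=\mathbf X^\top\mathbf X/n$. We test
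$$
H_0:X\sim\mathcal N(0,I_p)\qquad\text{against}\qquad H_1:X\sim\mathcal N(0,I_p+\theta vv^\top),\quad v\in\mathcal B_0(k).
$$
The corresponding laws of $\mathbf X$ are $\mathbf P_0$ and $\mathbf P_{\theta,v}$. Define the minimax error and the detection level by
$$
\mathcal E_k(\theta)=\inf_\psi\Bigl\{\mathbf P_0(\psi=1)+\sup_{v\in\mathcal B_0(k)}\mathbf P_{\theta,v}(\psi=0)\Bigr\},\qquad
\theta_\delta=\inf\{\theta:\mathcal E_k(\theta)\le\delta\},
$$
where tests may be randomized. Thus $\mathcal E_p\ge\mathcal E_k$ is the minimax error without sparsity.

Let $\mathbf Z$ denote an $n\times p$ matrix with independent $\mathcal N(0,1)$ entries. For $a\in[0,1]$ and $\mathbf Z$ independent of $\mathbf X$, the map
$$
\mathbf X\mapsto\sqrt a\,\mathbf X+\sqrt{1-a}\,\mathbf Z\tag{2.1}
$$
preserves $\mathbf P_0$ and sends $\mathbf P_{\theta,v}$ to $\mathbf P_{a\theta,v}$. Hence $\mathcal E_k$ is nonincreasing.

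We mostly work with the columns $Y_1,\dots,Y_p\in\mathbf R^n$ of $\mathbf X$. Under $H_1$ we may write $\mathbf X=\sqrt\theta\,gv^\top+\mathbf Z$, with $g\sim\mathcal N(0,I_n)$ independent of $\mathbf Z$. Equivalently,
$$
Y_j=\mu_ju+Z_j,\qquad j=1,\dots,p,\tag{2.2}
$$
where $u=g/|g|_2$ is uniform on $S^{n-1}$ and independent of $\mu=\sqrt\theta\,|g|_2v$.

All asymptotic statements refer to sequences with $n\to\infty$ and $k/p\to0$. By passing to subsequences, we may assume that $n/(kL)$, $\gamma$ and $b$ converge in $[0,\infty]$. There are then four regimes.

- **(A)** $\lim n/(kL)>0$. Here $k\le n$ eventually, $\gamma\to\infty$, and $\theta^*$ is bounded.
- **(B)** $n/(kL)\to0$ and $\gamma\to\infty$.
- **(C)** $\gamma\to\gamma_\infty\in(0,\infty)$.
- **(D)** $\gamma\to0$.

In (C) and (D) we have $n/k=\gamma\varepsilon\to0$, and the third line of (1.1) eventually applies.

## 3. Link with sparse mixtures and spin glasses

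### 3.1. Properties of the level

**Lemma 3.1.** *The function $\mathsf s$ is continuous and satisfies $\mathsf s(\gamma)\le\sqrt\gamma$. There is $\gamma_0\in[6,\infty)$ such that equality holds if and only if $\gamma\le\gamma_0$. As $\gamma\to\infty$, $\mathsf s(\gamma)\sim\log\gamma$.*

*Proof.* Write $\mathsf s(\gamma)=\inf_q(2/q)\operatorname{arsinh}\sqrt{\gamma h(-q)/2}$. Since arsinh is increasing and concave on $[0,\infty)$, the function $\mathsf s(\gamma)$ is nondecreasing and $\mathsf s(\gamma)/\sqrt\gamma$ is nonincreasing. This implies continuity. Letting $q\to0$ gives $\mathsf s(\gamma)\le\sqrt\gamma$.

If $\gamma\le6$, then $\gamma^{j-1}\le(2j-1)!$ for all $j\ge1$. Comparing power series gives $\cosh(\sqrt\gamma q)-1\le\gamma h(-q)$, so that $\mathsf s(\gamma)=\sqrt\gamma$.

Finally, $h(-q)\ge q^2/2$ and concavity give $\mathsf s(\gamma)\ge2\operatorname{arsinh}(\sqrt\gamma/2)\ge\log\gamma$. Each fixed $q$ gives $\limsup\mathsf s(\gamma)/\log\gamma\le1/q$. ∎

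The value $\gamma_0\approx18.8$ is a numerical evaluation and plays no role in the proofs. In regime (B), the three lines of (1.1) have a common variational form.

**Lemma 3.2.** *Let $\varphi(\alpha)=2(L-b/\alpha)/(1+\alpha)$ and $\bar s=\sup_{0<\alpha\le1}\varphi(\alpha)$. In regime (B),*
$$
\bar s=\begin{cases}2(\sqrt{L+b}-\sqrt b)^2,&b\le L/3,\\ L-b=\log\gamma,&b>L/3.\end{cases}
$$
*Moreover, $\theta^*\sim k\bar s/n$, $L-b\to\infty$, and eventually $L-b\le\bar s\le2\log\gamma$.*

*Proof.* If $b=0$, then $\bar s=2L$. If $b>0$, the function $\varphi(\alpha)/2=(L+b)/(1+\alpha)-b/\alpha$ increases up to $\alpha=\sqrt b/(\sqrt{L+b}-\sqrt b)$ and then decreases. This point is at most one exactly when $b\le L/3$, that is, when $k\le n^{3/4}p^{1/4}$. The formula follows.

The equivalent of $\theta^*$ follows from Lemma 3.1 and from $h^{-1}(x)\sim x$ as $x\to\infty$. Finally, $L-b=L\wedge\log\gamma\to\infty$ and $\varphi(1)=L-b\le\bar s\le2(L-b)$. ∎

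### 3.2. A free energy on the sphere

In this subsection we work in regime (C), with a parameter $s\to s_\infty\in(0,\infty)$. Constants may depend on $s_\infty$ and $\gamma_\infty$. Note that $p\varepsilon^2=k\varepsilon=n/\gamma$. For $w\in S^{n-1}$, set
$$
f_w(x)=e^{-s/2}\cosh(\sqrt s\,w^\top x)-1\ge-1,\qquad\xi(r)=\frac{\cosh(sr)-1}{\gamma}.
$$
For $Z\sim\mathcal N(0,I_n)$ and $a\in\mathbf R$,
$$
\mathbb Ef_w(au+Z)=\cosh(\sqrt s\,a\,u^\top w)-1,\qquad\mathbb Ef_w(Z)f_{w'}(Z)=\gamma\,\xi(w^\top w').\tag{3.1}
$$
Each moment of $f_w(au+Z)$ is bounded, uniformly in $w$ and in bounded $a$. For $A\subset[-1,1]$ of positive Lebesgue measure, define
$$
\Lambda_A=\int\mathbf 1\{u^\top w\in A\}\prod_{j=1}^p\bigl(1+\varepsilon f_w(Y_j)\bigr)\,dw,\qquad\Lambda=\Lambda_{[-1,1]}.
$$
We write $\Lambda^J$ for $\Lambda$ with the factors $j\in J$ omitted.

Let $\tilde{\mathbf Q}_s$ be the model (2.2) in which $u$ is uniform and the $\mu_j$ are i.i.d., equal to $\pm\sqrt s$ with probability $\varepsilon/2$ each and to zero otherwise. Given $u$, its columns are i.i.d. with density $1+\varepsilon f_u$ with respect to $\mathcal N(0,I_n)$. Its likelihood ratio is therefore $\Lambda$.

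To compare different vectors $\mu$, we introduce, for bounded $U:[-1,1]\to\mathbf R$,
$$
\Psi(U)=\mathbb E\log\int e^{nU(u^\top w)}\prod_{j=1}^p\bigl(1+\varepsilon f_w(Z_j)\bigr)\,dw .
$$
This functional does not depend on $u$. It is nondecreasing in $U$ and $n$-Lipschitz for the supremum norm.

**Lemma 3.3.** *Fix $M>0$. In model (2.2), let $u$, $\mu$ and $J$ be deterministic, with $|\mu_j|\le M$ for $j\notin J$. Then $\operatorname{Var}\log\Lambda^J=O(n)$ and*
$$
\mathbb E\log\Lambda^J=\Psi(U)+O\bigl((|J|+|\mu|_0)\varepsilon^2\bigr),\qquad U(r)=\frac\varepsilon n\sum_{j\notin J}\bigl(\cosh(\sqrt s\,\mu_jr)-1\bigr).
$$
*Under $\tilde{\mathbf Q}_s$, we also have $\operatorname{Var}\log\Lambda_A=O(n)$.*

*Proof.* Let $\langle\cdot\rangle$ be the average over $w$ for the probability measure proportional to the integrand without its $j$th factor. Given $u$, this measure is independent of $Y_j$.

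Inserting the $j$th factor changes the logarithm by $\log(1+\varepsilon\langle f_w(Y_j)\rangle)$, which has second moment $O(\varepsilon^2)$. The Efron–Stein inequality bounds both variances, given $u$, by $O(p\varepsilon^2)=O(n)$. The conditional law of $\Lambda_A$ does not depend on $u$, so the variance claims follow.

For the expectation, let $j\notin J$ with $\mu_j\ne0$, and set $c(w)=\cosh(\sqrt s\,\mu_ju^\top w)-1$. By (3.1) and Taylor's formula, both
$$
\mathbb E_{Z_j}\log\bigl\langle1+\varepsilon f_w(Y_j)\bigr\rangle\qquad\text{and}\qquad\mathbb E_{Z_j}\log\bigl\langle e^{\varepsilon c(w)}(1+\varepsilon f_w(Z_j))\bigr\rangle
$$
equal $\varepsilon\langle c\rangle+O(\varepsilon^2)$, uniformly in the measure $\langle\cdot\rangle$. So the first factor can be replaced by the second at a cost $O(\varepsilon^2)$. For $j\in J$, the factor $1+\varepsilon f_w(Z_j)$ can be inserted at the same cost. Making these changes one index at a time gives the result. ∎

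The relevant potential is
$$
G(q)=h(\xi'(q))+\xi(q)-q\xi'(q),\qquad0<q\le1 .
$$
For $y>0$ we have $h(y)=\max_{r<1}\{yr-h(-r)\}$, and the maximum is attained at $r=y/(1+y)$. Together with the convexity of $\xi$, this gives
$$
\xi(q)-h(-q)\le G(q)\le\xi(r)-h(-r),\qquad r=\frac{\xi'(q)}{1+\xi'(q)}\in(0,1).
$$
Let $G_\infty$ be the uniform limit of $G$. The same inequalities hold in the limit, so by the definition of $\mathsf s$,
$$
\begin{aligned}
s_\infty>\mathsf s(\gamma_\infty)&\ \Longrightarrow\ G_\infty(q)>0\ \text{ for some }q\in(0,1),\\
s_\infty<\mathsf s(\gamma_\infty)&\ \Longrightarrow\ G_\infty(q)<0\ \text{ for all }q\in(0,1].
\end{aligned}\tag{3.2}
$$

A comparison of $\xi(q)$ with $h(-q)$, for a monomial $\xi$, also gives the threshold of spherical tensor PCA [Jagannath, Lopatto and Miolane (2020)]. The next proof adapts the interpolation of Guerra (2003). We use it as Krzakala, Xu and Zdeborová (2016) do for the lower bound, and at fixed overlap as El Alaoui and Krzakala (2018) do for the upper bound. Our log-integrand is not a Gaussian process, so we add one column at a time.

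**Proposition 3.1.** *Fix $0<q<q'\le1$. Then*
$$
\Psi(\xi)\ge\frac n2G(q)-o(n),\qquad
\mathbb E_{\tilde{\mathbf Q}_s}\log\Lambda_{[q,q']}\le\frac n2G(q)+C(q'-q)n+o(n),
$$
*where $C$ does not depend on $q$ or $q'$.*

*Proof.* Work under $\tilde{\mathbf Q}_s$. Let $A$ be $[-1,1]$ or $[q,q']$. Let $W_t=\sqrt{nt}\,u+Z_0$, where $Z_0\sim\mathcal N(0,I_n)$ is independent of everything else, and define
$$
F_A(j,t)=\mathbb E\log\int\mathbf 1\{u^\top w\in A\}\,e^{\sqrt{nt}\,W_t^\top w-nt/2}\prod_{i\le j}\bigl(1+\varepsilon f_w(Y_i)\bigr)\,dw .
$$
Let $\langle\cdot\rangle_{j,t}$ be the average over two independent draws $w,w'$ from the probability measure proportional to the integrand. Put $R_1=u^\top w$ and $R_{12}=w^\top w'$. Gaussian integration by parts in $Z_0$ gives
$$
\partial_tF_A(j,t)=n\,\mathbb E\bigl\langle R_1-\tfrac12R_{12}\bigr\rangle_{j,t}.\tag{3.3}
$$
A second integration by parts expresses $\partial_t^2F_A$ as $n^2$ times the average of a fixed polynomial in overlaps. Hence $|\partial^2_tF_A|\le Cn^2$.

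Next, let $\bar f=\langle f_w\rangle_{j,t}$. We have $|\log(1+x)-x+x^2/2|\le|x|^3$ for $x\ge-1/2$. By (3.1) and $\gamma\varepsilon^2=n/p$,
$$
\begin{aligned}
F_A(j+1,t)-F_A(j,t)&=\mathbb E\bigl[(1+\varepsilon f_u(Z))\log(1+\varepsilon\bar f(Z))\bigr]\\
&=\frac np\,\mathbb E\bigl\langle\xi(R_1)-\tfrac12\xi(R_{12})\bigr\rangle_{j,t}+O(\varepsilon^3).
\end{aligned}\tag{3.4}
$$

Set $y=\xi'(q)$, $t_j=y(1-j/p)$ and $\xi_q(r)=\xi(r)-yr$. By convexity, $\xi_q$ attains its minimum over $[-1,1]$ at $q$. Sum (3.3) and (3.4) along the path $(j,t_j)\to(j,t_{j+1})\to(j+1,t_{j+1})$. The remainders add up to $O(p\varepsilon^3+n^2/p)=o(n)$, so
$$
\mathbb E\log\Lambda_A=F_A(0,y)+\frac np\sum_{j=0}^{p-1}\mathbb E\bigl\langle\xi_q(R_1)-\tfrac12\xi_q(R_{12})\bigr\rangle_{j,t_{j+1}}+o(n).\tag{3.5}
$$

To evaluate the first term, note that $|W_y|_2/\sqrt n-\sqrt{1+y}\to0$ in $L^1$. A coordinate of a uniform $w$ has density proportional to $(1-r^2)^{(n-3)/2}$. By Laplace's method,
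$$
\frac1nF_{[-1,1]}(0,y)=\max_{|r|<1}\Bigl\{r\sqrt{y(1+y)}+\frac12\log(1-r^2)\Bigr\}-\frac y2+o(1)=\frac{h(y)}2+o(1).
$$

For $A=[q,q']$, we have $F_A(0,y)\le F_{[-1,1]}(0,y)$. Also $\xi_q(R_1)\le\xi_q(q)+C(q'-q)$ and $\xi_q(R_{12})\ge\xi_q(q)$. Since $G(q)=h(y)+\xi_q(q)$, (3.5) gives the second claim.

For $A=[-1,1]$, the measure $\langle\cdot\rangle_{j,t}$ is the posterior law of $u$ given $W_t,Y_1,\dots,Y_j$. So $R_1$ and $R_{12}$ have the same law, and each summand in (3.5) is at least $\xi_q(q)/2$. Thus $\mathbb E\log\Lambda\ge nG(q)/2-o(n)$.

Finally, let $K=|\mu|_0\sim\mathrm{Bin}(p,\varepsilon)$. Lemma 3.3, applied given $(u,\mu)$, yields
$$
\mathbb E\log\Lambda=\mathbb E\Psi(K\xi/k)+O(k\varepsilon^2)=\Psi(\xi)+o(n),
$$
because $\mathbb E|K/k-1|\le k^{-1/2}\to0$. ∎

## 4. Detection of the sparse component

### 4.1. Deviation bounds for two statistics

We start with the statistic of Berthet and Rigollet (2013), $\lambda^k_{\max}(\hat\Sigma)=\max_{x\in\mathcal B_0(k)}x^\top\hat\Sigma x$. Under $H_1$,
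$$
\lambda^k_{\max}(\hat\Sigma)\ge v^\top\hat\Sigma v\sim(1+\theta)\chi^2_n/n.\tag{4.1}
$$
Under $H_0$, we follow their net argument with a finer net and the exact Chernoff exponent.

**Proposition 4.1.** *For $\zeta\in(0,1/4]$ and $\tau>0$,*
$$
\mathbf P_0\Bigl(\lambda^k_{\max}(\hat\Sigma)>1+\frac\tau{1-2\zeta}\Bigr)\le2\Bigl(\frac{3ep}{\zeta k}\Bigr)^ke^{-nh(\tau)/2}.
$$

*Proof.* The unit sphere of $\mathbf R^k$ has a $\zeta$-net of size at most $(3/\zeta)^k$. The operator norm of a symmetric matrix $M$ is at most $(1-2\zeta)^{-1}$ times the maximum of $|x^\top Mx|$ over this net [Vershynin (2012)]. Apply this to each of the $\binom pk\le(ep/k)^k$ principal $k\times k$ submatrices of $\hat\Sigma-I_p$, and use Lemma A.1 with a union bound. ∎

Let $st_z$ be entrywise soft thresholding at $z\ge0$. Our second statistic is the $\ell_1$-penalized criterion of Journée et al. (2010),
$$
T_z=\max_{|x|_2\le1}\bigl\{|\mathbf Xx|_2-z|x|_1\bigr\}=\max_{w\in S^{n-1}}|st_z(\mathbf X^\top w)|_2 .
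$$
The equality follows from $|st_z(y)|_2=\max_{|x|_2\le1}\{x^\top y-z|x|_1\}$. Define $V(\mu)=\mathbb E|st_z(\mu+g')|_2^2$, where $g'\sim\mathcal N(0,I_p)$.

**Proposition 4.2.** *Let $t>0$. In model (2.2) with deterministic $u$ and $\mu$, we have with probability at least $1-e^{-t}$,*
$$
T_z\ge\sqrt{V(\mu)}-1-\sqrt{2t}.
$$
*Under $H_0$, we have with probability at least $1-e^{-t}$,*
$$
T_z\le\sqrt{V(0)}+\sqrt n+\sqrt{2t}.
$$

*Proof.* We have $T_z\ge|st_z(\mathbf X^\top u)|_2$, which is a 1-Lipschitz function of $\mathbf X^\top u\sim\mathcal N(\mu,I_p)$. Its variance is at most one, so its mean is at least $\sqrt{V(\mu)}-1$. Lemma A.3(i) gives the first bound.

For $w,w'\in S^{n-1}$ and $x,x'$ in the unit ball,
$$
\mathbb E(w^\top\mathbf Zx-w'^\top\mathbf Zx')^2=|x-x'|_2^2+(x^\top x')|w-w'|_2^2\le|x-x'|_2^2+|w-w'|_2^2 .
$$
We may therefore compare $w^\top\mathbf Zx-z|x|_1$ with $g^\top w+g'^\top x-z|x|_1$ by Lemma A.3(ii). This gives $\mathbb E_0T_z\le\sqrt n+\sqrt{V(0)}$. Since $T_z$ is 1-Lipschitz in $\mathbf X$, the second bound follows. ∎

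### 4.2. Hypothesis testing in finite samples

For an integer $m\in[1,p]$ and $t>0$, set $N=n+t$ and $z^2=2(\log(Np/m^2))_+$, and define
$$
\psi_{m,t}=\mathbf 1\bigl\{T_z>\sqrt{V(0)}+\sqrt n+\sqrt{2t}\bigr\}.
$$
Thresholds of this type are used for sparse vectors by Collier, Comminges and Tsybakov (2017). Liu, Gao and Samworth (2021) inflate them in a similar way to pay for a search over change points.

**Proposition 4.3.** *We have $\mathbf P_0(\psi_{m,t}=1)\le e^{-t}$. In model (2.2) with deterministic $u$ and $\mu$, the test rejects with probability at least $1-e^{-t}$ whenever*
$$
|\mu|_{(m)}^2\ge34\bigl[N+m\log(1+\sqrt{Np}/m)\bigr].
$$

*Proof.* We have $\sqrt n+1+2\sqrt{2t}<4\sqrt N$. By Proposition 4.2, it suffices to show that
$$
V(\mu)-V(0)\ge16N+8\sqrt{NV(0)}.\tag{4.2}
$$
Let $y=\sqrt{Np}/m$. If $y\le1$, then $z=0$ and $V(\mu)=|\mu|_2^2+p$. Since $8my\le12m\log(1+y)$, (4.2) holds.

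Suppose that $y>1$. The function $a\mapsto\mathbb E(|a+g'_1|-z)_+^2$ is even and convex, so it is smallest at zero, where it is at most $e^{-z^2/2}$. By Jensen's inequality, it is at least $(|a|-z)_+^2\ge a^2/2-z^2$. Therefore
$$
V(0)\le m^2/N,\qquad V(\mu)-V(0)\ge\tfrac12|\mu|_{(m)}^2-m(z^2+1).
$$
Now (4.2) follows from $z^2+9\le17\log(1+y)$. ∎

**Theorem 4.1.** *There is a universal constant $C$ such that $\theta_\delta\le C\bar\theta_\delta$ for all $n\ge1$, $1\le k\le p$ and $\delta\in(0,1/2]$.*

*Proof.* Let $\tau=C_1\sqrt{(kL_1+\ell)/n}$, where $C_1$ is a large universal constant.

If $\tau\le1$, then $h(\tau)\ge\tau^2/4$. Proposition 4.1 with $\zeta=1/4$ gives $\mathbf P_0(\lambda_{\max}^k>1+2\tau)\le\delta/2$. For $\theta=6\tau$, (4.1) and Lemma A.1 give $\lambda^k_{\max}\ge(1+6\tau)(1-\tau/2)>1+2\tau$ with probability at least $1-\delta/2$. Hence $\theta_\delta\le6\tau$.

If $\tau>1$, use $\psi_{k,t}$ with $t=\log(3/\delta)\le3\ell$. By Lemma A.1, with probability at least $1-e^{-t}$,
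$$
|\mu|^2_{(k)}=\theta|g|_2^2\ge\theta ne^{-1-2t/n}.
$$
Proposition 4.3, applied given $g$, yields $\theta_\delta\le C(\delta^{-2/n}+\bar\theta_\delta)$. If $\ell\ge n$, then $\delta^{-2/n}\le\bar\theta_\delta$. Otherwise $\delta^{-2/n}\le e^2\le e^2C_1\bar\theta_\delta$. ∎

### 4.3. Hypothesis testing at the exact level

We use four tests to cover the regimes of Section 2. Proposition 4.3 takes care of the vectors that have a sizable part of their norm on a small fraction of the support. The second and third tests below then only need to detect the remaining vectors.

**Proposition 4.4** (Sparse eigenvalue). *Let $\theta_1=h^{-1}(2kL/n)$. If $\liminf\theta/\theta_1>1$, a test based on $\lambda^k_{\max}(\hat\Sigma)$ has vanishing errors.*

*Proof.* Fix $\zeta\le1/4$ with $(1+\zeta)/(1-2\zeta)<\liminf\theta/\theta_1$. Let $\tau=(1+\zeta)\theta_1$, and reject when $\lambda^k_{\max}>1+\tau/(1-2\zeta)$. By convexity, $nh(\tau)/2\ge(1+\zeta)kL$. The type I error is thus at most $2(3e^{1-\zeta L}/\zeta)^k\to0$.

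Since $n\theta_1^2\ge4kL\to\infty$, the right-hand side of (4.1) is $1+\theta(1+o_P(1))$. So the type II error vanishes uniformly in $v$. ∎

**Proposition 4.5** (Exceedance counts). *In regime (B) with $b\to\infty$, let $\theta=(1+\eta)^4k\bar s/n$ for a fixed $\eta\in(0,1)$. Then $\mathcal E_k(\theta)\to0$.*

*Proof.* Choose $\mathcal W\subset S^{n-1}$ of size $e^{O(n)}$ such that every $u\in S^{n-1}$ has some $w\in\mathcal W$ with $(u^\top w)^2\ge1/(1+\eta)$. Set
$$
m=\lceil\eta k/20\rceil,\qquad x=\sqrt{2b}\wedge\sqrt{\bar s}\to\infty,\qquad\tau=\sqrt{\bar s}+x .
$$
By Lemma 3.2, $(x^2,\tau^2)$ equals $(2b,2(L+b))$ if $b\le L/3$, and $(\log\gamma,4\log\gamma)$ otherwise. In both cases,
$$
ke^{-x^2/2}\ge n,\qquad k^2e^{-x^2}=np\,e^{-\tau^2/2}.\tag{4.3}
$$
Let $m_0=2p\bar\Phi(\tau)\le pe^{-\tau^2/2}$ and $\Delta=m[\bar\Phi(x-2)-2\bar\Phi(\tau)]$. For $x\ge2$, we have $\bar\Phi(x-2)\ge\phi(x-1)$ and $2\bar\Phi(\tau)\le e^{-x^2/2}$. Hence $\Delta/(ke^{-x^2/2})\to\infty$, and (4.3) gives
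$$
\Delta/n\to\infty,\qquad\Delta^2/(nm_0)\to\infty.\tag{4.4}
$$

Let $N_w=\#\{j:|w^\top Y_j|>\tau\}$. Reject if $\psi_{m,n}=1$ or if $\max_{w\in\mathcal W}N_w>m_0+\Delta/2$. Under $H_0$, each $N_w$ is binomial with mean $m_0$. By Bernstein's inequality and (4.4), the type I error is at most
$$
e^{-n}+|\mathcal W|\exp\Bigl(-\frac{\Delta^2}{8(m_0+\Delta)}\Bigr)\to0 .
$$

Under $H_1$, condition on $g$ with $|g|_2^2\ge n/(1+\eta)$, an event of probability $1-o(1)$. Choose $w$ as above. Then $\mathbf X^\top w\sim\mathcal N(\nu,I_p)$, where $\nu=(u^\top w)\mu$ satisfies $|\nu|_2^2\ge(1+\eta)^2k\bar s$.

Suppose first that $|\nu|^2_{(m)}\ge\eta k\bar s$. Then $|\mu|^2_{(m)}\ge\eta k\log\gamma$. As $n=o(k)$, the requirement of Proposition 4.3 is $(17\eta/20+o(1))k\log\gamma$. So $\psi_{m,n}$ rejects with probability at least $1-e^{-n}$.

Otherwise, the entries of $\nu$ outside the $m$ largest have squared norm at least $(1+\eta)k\bar s$, and at most $k$ of them are nonzero. One of them, and hence each of the $m$ largest, has magnitude at least $\sqrt{(1+\eta)\bar s}$. This eventually exceeds $\sqrt{\bar s}+2$. No shift decreases a two-sided Gaussian tail probability, so $m_1=\mathbb EN_w\ge m_0+\Delta$. Since $\operatorname{Var}N_w\le m_1$, the probability of acceptance is at most
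$$
\frac{4m_1}{(m_1-m_0)^2}\le\frac{4m_0}{\Delta^2}+\frac4\Delta\to0.\qquad∎
$$

**Proposition 4.6** (Integrated likelihood). *In regime (C), if $\liminf n\theta/k>\mathsf s(\gamma_\infty)$, then $\mathcal E_k(\theta)\to0$.*

*Proof.* Fix $s>\mathsf s(\gamma_\infty)$ and $\kappa>0$ such that $n\theta/k\ge s+2\kappa$ eventually, and construct $\Lambda$ with this $s$. By (3.2), there is $q\in(0,1)$ with $d:=G_\infty(q)/8>0$. Choose $\beta\in(0,1)$ so small that
$$
\beta/\gamma_\infty<d,\qquad34\beta\log\bigl(1+\sqrt{2\gamma_\infty}/\beta\bigr)<\kappa .
$$
Let $m=\lceil\beta k\rceil$, and reject if $\psi_{m,n}=1$ or $\log\Lambda>dn$. Since $\mathbb E_0\Lambda=1$, the type I error is at most $e^{-n}+e^{-dn}$.

Under $H_1$, condition on $g$ such that $|\mu|_2^2\ge k(s+\kappa)$, an event of probability $1-o(1)$. If $|\mu|_{(m)}^2\ge\kappa k$, Proposition 4.3 applies because $n=o(k)$.

Otherwise, let $J$ index the $m$ entries of $\mu$ of largest magnitude. The other entries satisfy $\mu_j^2\le\kappa/\beta$ and $\sum_{j\notin J}\mu_j^2\ge ks$, and at most $k$ of them are nonzero. For every real $a$, the function $x\mapsto\cosh(a\sqrt x)-1$ is convex, nondecreasing and zero at the origin. By Jensen's inequality, the function $U$ of Lemma 3.3 satisfies
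$$
U(r)\ge\frac{\varepsilon k}{n}\bigl(\cosh(sr)-1\bigr)=\xi(r),\qquad r\in[-1,1].
$$
Lemma 3.3 and Proposition 3.1 give $\log\Lambda^J\ge4dn-o_P(n)$, uniformly in such $\mu$. Each omitted factor is at least $1-\varepsilon$, and $m\log(1-\varepsilon)=-(\beta/\gamma_\infty+o(1))n$. Hence $\log\Lambda\ge3dn-o_P(n)$. ∎

The last test relies on the transition of Baik, Ben Arous and Péché (2005), here for $p/n\to\infty$. This is a known phenomenon [see Feldman (2023)]. For completeness we include a short proof, based on the bidiagonal model of Bloemendal and Virág (2013).

**Proposition 4.7** (Largest eigenvalue). *If $p/n\to\infty$ and $\theta\sqrt{n/p}\to\beta\in(1,\infty)$, a test based on $\lambda_{\max}(\hat\Sigma)$ has vanishing errors.*

*Proof.* Let $D=(n\lambda_{\max}(\hat\Sigma)-p)/\sqrt{np}$. Proposition 4.2 with $z=0$ gives $D\le2+o_P(1)$ under $H_0$.

Under $H_1$, we may take $v=e_1$ by rotation invariance. Alternating left and right Householder reflections reduce $\mathbf X$ to an upper bidiagonal matrix $B$ with independent entries
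$$
B_{11}\sim\sqrt{1+\theta}\,\chi_n,\qquad B_{ii}\sim\chi_{n-i+1}\ \ (i\ge2),\qquad B_{i,i+1}\sim\chi_{p-i}.
$$
Each fixed leading block of $(BB^\top-pI_n)/\sqrt{np}$ converges in probability to the corresponding block of the infinite matrix $M$ with $M_{11}=\beta$, $M_{i,i+1}=M_{i+1,i}=1$ and zeros elsewhere. The square summable vector $(\beta^{-i})_{i\ge1}$ is an eigenvector of $M$ with eigenvalue $\beta+1/\beta>2$. Using its truncations as test vectors gives $D\ge\beta+1/\beta-o_P(1)$. ∎

**Theorem 4.2.** *Let $n\to\infty$ and $k/p\to0$, and fix $\eta>0$. If $\theta\ge(1+\eta)\theta^*$, then $\mathcal E_k(\theta)\to0$.*

*Proof.* In regime (A), $\theta^*=\theta_1$. In regime (B) with $b$ bounded, $\theta^*\sim2kL/n\sim\theta_1$. Both cases follow from Proposition 4.4.

Since $\mathcal E_k$ is nonincreasing, the rest of regime (B) follows from Lemma 3.2 and Proposition 4.5. Regimes (C) and (D) follow from Lemma 3.1 together with Propositions 4.6 and 4.7, respectively. ∎

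## 5. Minimax lower bounds

We now show that both upper bounds are tight.

**Theorem 5.1.** *There is a universal constant $c>0$ such that $\theta_\delta\ge c\,\bar\theta_\delta$ for all $n\ge1$, $1\le k\le p$ and $\delta\in(0,1/2]$.*

**Theorem 5.2.** *Let $n\to\infty$ and $k/p\to0$, and fix $\eta\in(0,1)$. If $\theta\le(1-\eta)\theta^*$, then*
$$
\mathcal E_p(\theta)-\mathcal E_k(\theta)\to0\qquad\text{and}\qquad\liminf\mathcal E_k(\theta)>0 .
$$
*If moreover $k=o(\sqrt{np})$, then $\mathcal E_k(\theta)\to1$.*

Following Cai, Ma and Wu (2015), we take $v=\sigma/\sqrt k$, where $\sigma$ is uniform among the vectors of $\{0,\pm1\}^p$ with $k$ nonzero entries. Let $S$ be the support of $\sigma$. Let $\bar{\mathbf P}_\theta$ be the resulting mixture, so that
$$
\mathcal E_k(\theta)\ge1-\mathrm{TV}(\mathbf P_0,\bar{\mathbf P}_\theta)=\mathbb E_0\bigl[1\wedge d\bar{\mathbf P}_\theta/d\mathbf P_0\bigr].
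$$
Primes denote independent copies, and $r=|S\cap S'|$. For every fixed set $T$, we have $\mathbf P(T\subset S')\le\varepsilon^{|T|}$.

We condition on one or the other factor of the signal. Let $\mathcal K_v=d\mathbf P_{\theta,v}/d\mathbf P_0$. For fixed $a\in\mathbf R^n$, let $\mathcal L_a$ be the likelihood ratio of $a\sigma^\top+\mathbf Z$, with $\sigma$ random.

**Lemma 5.1.** *For all $a,a'\in\mathbf R^n$,*
$$
\mathbb E_0\mathcal L_a\mathcal L_{a'}\le e^{k|a^\top a'|}\wedge\exp\Bigl(\frac{k^2}p\bigl(\cosh(a^\top a')-1\bigr)\Bigr).\tag{5.1}
$$
*Let $t=n\theta^2/k^2$. If $0<m\le k$, $\theta m/k\le1/\sqrt2$ and $0<2tx<1$, then*
$$
\mathbb E\bigl[\mathbf 1\{r\le m\}\,\mathbb E_0\mathcal K_v\mathcal K_{v'}\bigr]\le(1-2tx)^{-1/2}+\sum_{x<j\le m}\Bigl(\frac{ek\varepsilon\,e^{tm}}x\Bigr)^j.\tag{5.2}
$$

*Proof.* We have $\mathbb E_0\mathcal L_a\mathcal L_{a'}=\mathbb E(1+y)^r$ with $y=\cosh(a^\top a')-1$. This gives the first bound in (5.1). For the second, expand $(1+y)^r=\sum_{T\subset S}y^{|T|}\mathbf 1\{T\subset S'\}$ to get $\mathbb E(1+y)^r\le(1+\varepsilon y)^k$.

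On $\{r\le m\}$,
$$
\mathbb E_0\mathcal K_v\mathcal K_{v'}=\mathbb E_{g,g'}e^{\theta(v^\top v')(g^\top g')}=\bigl(1-\theta^2(v^\top v')^2\bigr)^{-n/2}\le e^{t(\sigma^\top\sigma')^2}.
$$
Given $r=j$, $\sigma^\top\sigma'$ is a sum of $j$ independent signs. For $j\le x$, use Lemma A.2. For $x<j\le m$, use $(\sigma^\top\sigma')^2\le mj$ and $\mathbf P(r=j)\le\binom kj\varepsilon^j\le(ek\varepsilon/x)^j$. ∎

We also use the elementary inequalities
$$
\cosh(\alpha x)-1\le\alpha^2(\cosh x-1)\quad(|\alpha|\le1),\qquad\cosh\log(1+y)-1\le y^2/2\quad(y\ge0).\tag{5.3}
$$

### 5.1. The finite sample bound

The first step below recovers the bound of Cai, Ma and Wu (2015). The second is a finite sample counterpart of the bound of Verzelen and Arias-Castro (2017).

*Proof of Theorem 5.1.*

*Step 1.* Let $\theta=\sqrt{kL_1/(40n)}\wedge2^{-1/2}$, so that $t\le L_1/(40k)$. Apply (5.2) with $m=k$. If $L_1\le10$, the choice $x=k$ bounds the second moment by $\sqrt2$. If $L_1>10$, the choice $x=k/L_1$ bounds it by
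$$
(19/20)^{-1/2}+\sum_{j\ge1}\bigl(L_1e^{2-39L_1/40}\bigr)^j<\sqrt2 .
$$
In both cases $\mathcal E_k(\theta)\ge1-\frac12(\sqrt2-1)^{1/2}>1/2$.

*Step 2.* Let $\theta=\frac k{16n}\log(1+\sqrt\gamma)$ and $a=\sqrt{\theta/k}\,g$. Define $\tilde{\mathcal L}=\mathbb E_g[\mathcal L_a\mathbf 1\{|g|_2^2\le16n\}]$, which has mean at least $15/16$ under $\mathbf P_0$. When $|g|_2^2$ and $|g'|_2^2$ are at most $16n$, (5.1) and (5.3) give
$$
\mathbb E_0\mathcal L_a\mathcal L_{a'}\le\exp\Bigl(\frac{(g^\top g')^2}{512n}\Bigr).
$$
Integrating over $g'$ yields $\|\tilde{\mathcal L}\|_2^2\le(15/16)^{-1/2}$, and hence $\|\tilde{\mathcal L}-1\|_2<0.4$. Therefore $\mathcal E_k(\theta)\ge\mathbb E_0(1\wedge\tilde{\mathcal L})>1/2$.

*Step 3.* Let $\theta=\sqrt{\ell/n}$. For any $v$, the Kullback–Leibler divergence of $\mathbf P_{\theta,v}$ from $\mathbf P_0$ is $nh(\theta)/2\le\ell/4$. The Bretagnolle–Huber inequality $\mathrm{TV}\le(1-e^{-\mathrm{KL}})^{1/2}$ gives $\mathcal E_k(\theta)\ge1-(1-\delta^{1/4})^{1/2}>\delta$.

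*Step 4.* Suppose that $\ell>3n$. Let $x=100\,\delta^{2/n}<1$ and $\mathcal A=\{|g|_2^2\le xn\}$. Then
$$
\mathbf P(\mathcal A)\ge\mathbf P(g_1^2\le x)^n\ge(2\phi(1)\sqrt x)^n\ge4.8\,\delta .
$$
Take $\theta=(xn)^{-1}\max\{\ell/2,\,k\log(1+\sqrt{\ell p}/k)\}$. By (5.1) and (5.3), the likelihood ratio of $\bar{\mathbf P}_\theta(\cdot\mid\mathcal A)$ has second moment at most $e^{\ell/2}$.

A test with total error at most $1.2\delta$ would reject with probability at least $3/4$ given $\mathcal A$. The Cauchy–Schwarz inequality would then give $9/16\le1.2\,\delta e^{\ell/2}\le1.2e^{-3/2}$, which is false. So $\mathcal E_k(\theta)>\delta$.

*Step 5.* Each of these four values of $\theta$ is a lower bound on $\theta_\delta$. By concavity and the inequality $(1+y)^3\ge ey^2$,
$$
\log(1+\sqrt\gamma)\ge\bigl(1\wedge\sqrt{n/k}\bigr)\log\bigl(1+\sqrt{p/k}\bigr)\ge\bigl(1\wedge\sqrt{n/k}\bigr)L_1/3 .
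$$
When $kL_1>n$, Step 2 thus gives $\theta_\delta\ge\sqrt{kL_1/n}/48$. So Steps 1–3 always cover the first term of (1.2). The second term is covered by Steps 2 and 3 if $\ell\le3n$, and by Step 4 otherwise. ∎

### 5.2. The exact bound for $k=o(\sqrt{np})$

We use truncated second moments, in the tradition of Ingster (1997) and Butucea and Ingster (2013).

**Lemma 5.2.** *Let $\mathcal M=\int\mathcal M_\omega\,\pi(d\omega)$ be a mixture of likelihood ratios. Let $\mathbb E$ refer to the joint law of $(\omega,\mathbf X)$, and let $\mathcal A$ be an event of probability $1-o(1)$ under this law. There is $\tilde{\mathcal M}\ge0$ such that $\|\mathcal M-\tilde{\mathcal M}\|_1\to0$ and $\|\tilde{\mathcal M}\|_2^2\le\mathbb E[\mathcal M\mathbf 1_{\mathcal A}]$. If the last quantity is at most $1+o(1)$, then $\|\mathcal M-1\|_1\to0$.*

*Proof.* Take $\tilde{\mathcal M}=\int\mathcal M_\omega\mathbf 1_{\mathcal A}\,\pi(d\omega)\le\mathcal M$. Then $\mathbb E_0\tilde{\mathcal M}\to1$ and $\mathbb E_0\tilde{\mathcal M}^2\le\mathbb E_0\tilde{\mathcal M}\mathcal M=\mathbb E[\mathcal M\mathbf 1_{\mathcal A}]$. In the last case, $\|\tilde{\mathcal M}-1\|_2\to0$. ∎

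**Proposition 5.1.** *In regime (A), if $\theta=(1-\eta)\theta^*$, then $\mathrm{TV}(\mathbf P_0,\bar{\mathbf P}_\theta)\to0$.*

*Proof.* Since $\theta$ is bounded and $h(\theta)\ge\theta^2/(2+2\theta)$, there is a constant $C$ with $n\theta^2\le CkL$. Fix $\beta\in(0,1)$ such that $C\beta\le1/2$ and $\theta\beta\le1/2$. Given the true vector $v$, split the likelihood ratio as $\mathcal M^-+\mathcal M^+$, where
$$
\mathcal M^-=\mathbb E_{v'}[\mathcal K_{v'}\mathbf 1\{r\le\beta k\}],\qquad\mathcal M^+=\mathbb E_{v'}[\mathcal K_{v'}\mathbf 1\{r>\beta k\}].
$$
By (5.2) with $m=\beta k$ and $x=k/L^2$,
$$
\mathbb E\mathcal M^-\le(1-2C/L)^{-1/2}+\sum_{j\ge1}(eL^2e^{-L/2})^j\to1 .
$$

To control $\mathcal M^+$, condition on $v$ and on $(Y_j)_{j\in S}$. The other columns are pure noise. So the conditional expectation of $\mathcal K_{v'}$ is the likelihood ratio of the columns in $S$ under $\mathbf P_{\theta,v'}$, namely
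$$
(1+\theta_r)^{-n/2}\exp\Bigl(\frac{\theta_r|\mathbf Xy|_2^2}{2(1+\theta_r)}\Bigr),\qquad\theta_r=\frac{\theta r}k.\tag{5.4}
$$
Here $y$ is obtained from $\sigma'$ by setting its entries outside $S$ to zero and normalizing to unit length.

There are at most $3^k$ possible vectors $y$. Each has prior probability at most $e^{-rL}$ and satisfies $(v^\top y)^2\le r/k$. Let $\tau=k\sqrt L$. By Lemma A.1, with probability at least $1-3^ke^{-\tau}\to1$, all of them satisfy
$$
|\mathbf Xy|_2^2\le(1+\theta_r)(n+2\sqrt{n\tau}+2\tau).
$$
On this event, by convexity of $h$, the logarithm of (5.4) is at most
$$
\frac n2h(\theta_r)+\theta(\sqrt{n\tau}+\tau)\le(1-\eta)rL+O(kL^{3/4}).
$$
The conditional expectation of $\mathcal M^+$ is then at most $3^k\exp(-\eta\beta kL+O(kL^{3/4}))\to0$. Thus $\mathcal M^+\to0$ in probability. Apply Lemma 5.2 with $\mathcal A=\{\mathcal M^+\le\rho_n\}$, where $\rho_n\to0$ slowly enough. ∎

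In the other regimes, we condition on $|g|_2$. Let $\mathbf Q_s$ be the law of $\sqrt s\,u\sigma^\top+\mathbf Z$, with $u$ uniform. Then $\bar{\mathbf P}_\theta$ is the mixture of the $\mathbf Q_s$ over $s=\theta|g|_2^2/k$.

**Proposition 5.2.** *In regime (B), if $\limsup s/\bar s<1$, then $\mathrm{TV}(\mathbf P_0,\mathbf Q_s)\to0$.*

*Proof.* Fix $\kappa\in(0,1/2)$ such that $s\le(1-2\kappa)\bar s$ eventually. If $\alpha<\kappa$ and $\varphi(\alpha)>0$, then $\varphi(\kappa)\ge\varphi(\alpha)/(1+\kappa)$. We can therefore choose $\alpha\in[\kappa,1]$ with $\varphi(\alpha)\ge(1-\kappa)\bar s$.

We first show that $\mathcal A=\{\mathcal L_{\sqrt su}\le e^{n/64}\}$ has probability $1-o(1)$ under the joint law of $(u,\mathbf X)$. Write $\mathcal L_{\sqrt su}=\mathbb E_{S'}\prod_{j\in S'}D_j$, where $D_j=e^{-s/2}\cosh(\sqrt s\,u^\top Y_j)$. Its conditional expectation given $u$, $\sigma$ and $(Y_j)_{j\in S}$ is
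$$
\mathbb E_{S'}\prod_{j\in S\cap S'}D_j\le\sum_{T\subset S}\varepsilon^{|T|}\prod_{j\in T}D_j=\prod_{j\in S}(1+\varepsilon D_j)=:W .
$$
For $j\in S$, $\mathbb ED_j^\alpha\le2e^{\alpha(1+\alpha)s/2}$. Using $\log(1+x)\le x^\alpha/\alpha$ and $k/n\le e^b$, we get
$$
\frac1n\mathbb E\log W\le\frac2\alpha\exp\Bigl(-\frac{\alpha(1+\alpha)}2\bigl(\varphi(\alpha)-s\bigr)\Bigr)\le\frac2\kappa e^{-\kappa^2\bar s/2}\to0 .
$$
Since $\log W\ge0$, Markov's inequality gives $\log W=o_P(n)$. It also gives $\mathcal L_{\sqrt su}\le nW$ with probability at least $1-1/n$. This proves the claim about $\mathcal A$.

Let $\mathcal M=d\mathbf Q_s/d\mathbf P_0$. Then
$$
\mathbb E[\mathcal M\mathbf 1_{\mathcal A}]=\iint\mathbb E_0[\mathcal L_{\sqrt su}\mathbf 1_{\mathcal A}\mathcal L_{\sqrt su'}]\,du\,du',
$$
and the integrand never exceeds $e^{n/64}$. Put $R=u^\top u'$. If $|R|\le1/4$, then (5.1), (5.3) and $s\le2\log\gamma$ bound the integrand by
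$$
\exp(16nR^2e^{s/4}/\gamma)\le\exp(16nR^2/\sqrt\gamma).
$$
By Lemma A.2,
$$
\mathbb E[\mathcal M\mathbf 1_{\mathcal A}]\le2e^{n/64-n/32}+(1-32/\sqrt\gamma)^{-1/2}\to1 .
$$
Lemma 5.2 completes the proof. ∎

### 5.3. The exact bound for $k\gtrsim\sqrt{np}$

In this range, the trace of $\hat\Sigma$ has some power below $\theta^*$, so $\mathbf Q_s$ is not close to $\mathbf P_0$. We compare it instead with the law $\mathbf Q_s^\circ$ of $\sqrt{ks}\,uv^\top+\mathbf Z$, where $u$ and $v$ are independent and uniform on their spheres.

The proof uses the free energy bound to discard the large overlaps from the second moment. Mossel, Sly and Sohn (2024) make a related passage from nonrecovery to contiguity in block models.

**Proposition 5.3.** *In regimes (C) and (D), if $s/\mathsf s(\gamma)\to1-\eta$, then*
$$
\mathrm{TV}(\mathbf Q_s,\mathbf Q_s^\circ)\to0\qquad\text{and}\qquad\limsup\mathrm{TV}(\mathbf P_0,\mathbf Q^\circ_s)\le1-c_\eta,
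$$
*where $c_\eta>0$ depends only on $\eta$.*

*Proof.* By Lemma 3.1, $\lambda=\lim s^2/\gamma\le(1-\eta)^2$. Put $\Gamma=(1-\lambda)^{-1/2}$. Let $\mathcal M$ and $\mathcal M^\circ$ be the likelihood ratios of $\mathbf Q_s$ and $\mathbf Q_s^\circ$.

*Step 1: truncation.* We construct $\tilde{\mathcal M}\ge0$ such that
$$
\|\tilde{\mathcal M}-\mathcal M\|_1\to0,\qquad\limsup\|\tilde{\mathcal M}\|_2^2\le\Gamma.\tag{5.5}
$$
Let $\xi$ be given by the same formula as in Section 3.2. In regime (D) we have $s\to0$, and we can take $\tilde{\mathcal M}=\mathcal M$. Indeed, (5.1), (5.3) and Lemma A.2 give
$$
\|\mathcal M\|_2^2\le\mathbb Ee^{n\xi(R)}\le(1-2\xi(1))^{-1/2}\to\Gamma .
$$

In regime (C), we first check that $\|\mathcal M-\Lambda\|_1\to0$. Under $\tilde{\mathbf Q}_s$, the number $K$ of signal columns satisfies $|K-k|\le(kp)^{1/4}$ with probability $1-o(1)$. Condition on such a $K$, on $u$, and on $K\wedge k$ signal columns shared by the two models. The remaining columns are pure noise in one model, and contain $|K-k|$ uniformly placed signals in the other. By (5.1), the $\chi^2$ divergence between these two laws is at most
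$$
\exp\Bigl(\frac{\sqrt{kp}}{p-k}(\cosh s-1)\Bigr)-1\to0 .
$$

Next, fix $\rho\in(0,1)$. By (3.2) and continuity, $G_\infty$ is bounded above by a negative constant on $[\rho,1]$. Cover this interval by finitely many short intervals. Proposition 3.1 and the variance bound of Lemma 3.3 show that $\Lambda_{[\rho,1]}\to0$ in probability under $\tilde{\mathbf Q}_s$. Also $\Lambda_{[-1,-\rho]}=\Lambda_{[\rho,1]}$, since $f_{-w}=f_w$.

So, for $\rho_n\to0$ slowly enough, the event $\mathcal A=\{\Lambda\le\Lambda_{[-\rho_n,\rho_n]}+\rho_n\}$ has probability $1-o(1)$. By (3.1), (5.3) and Lemma A.2,
$$
\mathbb E_{\tilde{\mathbf Q}_s}\Lambda_{[-\rho_n,\rho_n]}=\mathbb E\Bigl[\Bigl(1+\frac np\xi(R)\Bigr)^p\mathbf 1\{|R|\le\rho_n\}\Bigr]\le\Bigl(1-\frac{2\xi(\rho_n)}{\rho_n^2}\Bigr)^{-1/2}\to\Gamma .
$$
Lemma 5.2, applied to $\Lambda$, now gives (5.5).

*Step 2: the spherical mixture.* Let $R'$ be an independent analogue of $R$ in dimension $p$. Then
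$$
\|\mathcal M^\circ\|_2^2=\mathbb E\exp\Bigl(\frac s{\sqrt\gamma}\,\sqrt nR\,\sqrt pR'\Bigr)\le(1-s^2/\gamma)^{-1/2}\tag{5.6}
$$
by Lemma A.2. Since $\sqrt nR$ and $\sqrt pR'$ converge in law to independent standard normal variables, Fatou's lemma shows that $\|\mathcal M^\circ\|_2^2\to\Gamma$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_0(1\wedge\mathcal M^\circ)\ge\mathbb E_0\frac{\mathcal M^\circ}{1+\mathcal M^\circ}\ge\frac1{1+\|\mathcal M^\circ\|_2^2}.
$$
This proves the second claim.

Fix $\varrho<1$ with $\lambda<\varrho^4$. The Ornstein–Uhlenbeck operator $\mathsf U_\varrho$ of Lemma A.3(iii) maps the likelihood ratio of $\mathbf Q^\circ_{s/\varrho^2}$ to $\mathcal M^\circ$. By that lemma and (5.6) at $s/\varrho^2$, the norm $\|\mathcal M^\circ\|_{1+\varrho^{-2}}$ is eventually bounded. Hence $(\mathcal M^\circ)^2$ is uniformly integrable.

*Step 3: projection.* Let $\Pi F(\mathbf X)$ be the average of $F(\mathbf XO)$ over $p\times p$ orthogonal matrices $O$. The operator $\Pi$ is an orthogonal projection in $L^2(\mathbf P_0)$ and a contraction in $L^1(\mathbf P_0)$, and $\Pi\mathcal M=\mathcal M^\circ$. Thus $\|\Pi\tilde{\mathcal M}-\mathcal M^\circ\|_1\to0$. For every fixed $x>0$, it follows that
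$$
\liminf\|\Pi\tilde{\mathcal M}\|_2^2\ge\liminf\|\mathcal M^\circ\wedge x\|_2^2 .
$$
By uniform integrability, the right-hand side tends to $\Gamma$ as $x\to\infty$. Together with (5.5), this gives
$$
\|\tilde{\mathcal M}-\Pi\tilde{\mathcal M}\|_2^2=\|\tilde{\mathcal M}\|_2^2-\|\Pi\tilde{\mathcal M}\|_2^2\to0 .
$$
By the triangle inequality, $\|\mathcal M-\mathcal M^\circ\|_1\to0$. ∎

*Proof of Theorem 5.2.* Let $\mathbf P^\circ_\theta$ be the mixture of the $\mathbf P_{\theta,v}$ over uniform $v\in S^{p-1}$. Its likelihood ratio test is rotation invariant, so it has the same power against every $v$. Hence $\mathcal E_p(\theta)=1-\mathrm{TV}(\mathbf P_0,\mathbf P_\theta^\circ)$, and
$$
0\le\mathcal E_p(\theta)-\mathcal E_k(\theta)\le\mathrm{TV}(\bar{\mathbf P}_\theta,\mathbf P^\circ_\theta).\tag{5.7}
$$
By (2.1), the pairwise total variation distances between $\mathbf P_0$, $\bar{\mathbf P}_\theta$ and $\mathbf P_\theta^\circ$ are nondecreasing in $\theta$. It is enough to bound them at $\theta=(1-\eta)\theta^*$.

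The laws $\bar{\mathbf P}_\theta$ and $\mathbf P^\circ_\theta$ are the mixtures of $\mathbf Q_s$ and $\mathbf Q^\circ_s$ over $s=\theta|g|_2^2/k$. With probability $1-o(1)$, $s$ lies within a factor $1\pm n^{-1/4}$ of $n\theta/k$. Propositions 5.2 and 5.3 apply to every deterministic sequence in this window, and therefore hold uniformly over it. By convexity of total variation, their conclusions pass to the mixtures.

In regimes (A) and (B), Propositions 5.1 and 5.2 thus give $\mathcal E_k(\theta)\to1$, and hence also $\mathcal E_p(\theta)\to1$. These are exactly the regimes in which $k=o(\sqrt{np})$. In regimes (C) and (D), Proposition 5.3 and (5.7) give $\mathcal E_p(\theta)-\mathcal E_k(\theta)\to0$ and $\liminf\mathcal E_p(\theta)\ge c_\eta$. ∎

Two consequences concern the classical statistics. By Proposition 4.4, the $k$-sparse eigenvalue attains the exact minimax level whenever $k\le n$ and $k=o(p)$.

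The spectral level $\sqrt{p/n}$ is asymptotically equal to the minimax level if and only if $\limsup np/k^2\le\gamma_0$. Indeed, $\theta^*\sqrt{n/p}$ equals $\mathsf s(\gamma)/\sqrt\gamma$ in regimes (C) and (D). It is $O(\sqrt{\varepsilon L})$ in regime (A) and $O(\log\gamma/\sqrt\gamma)$ in regime (B), and both of these tend to zero.

## Appendix: Technical lemmas

The first lemma combines the Chernoff bounds for the $\chi^2$ distribution with Lemma 1 of Laurent and Massart (2000).

**Lemma A.1.** *Let $W\sim\chi^2_n$. For all $x,t>0$,*
$$
\mathbf P(|W/n-1|\ge x)\le2e^{-nh(x)/2},\qquad\mathbf P(W\le nx)\le(ex)^{n/2},
$$
$$
\mathbf P(W\ge n+2\sqrt{nt}+2t)\le e^{-t},\qquad\mathbf P(W\le n-2\sqrt{nt})\le e^{-t}.
$$

**Lemma A.2.** *Let $W$ be either $\sqrt nR$, or $j^{-1/2}$ times a sum of $j$ independent uniform signs. For $t\in\mathbf R$, $x>0$ and $0\le\lambda<1$,*
$$
\mathbb Ee^{tW}\le e^{t^2/2},\qquad\mathbf P(|W|>x)\le2e^{-x^2/2},\qquad\mathbb Ee^{\lambda W^2/2}\le(1-\lambda)^{-1/2}.
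$$

*Proof.* For signs, the first bound follows from $\cosh t\le e^{t^2/2}$. For $R$, note that $|g|_2R$ is standard normal when $g\sim\mathcal N(0,I_n)$ is independent of $R$, and that $\mathbb E|g|_2^{2j}\ge n^j$. So the even moments of the symmetric variable $\sqrt nR$ are at most the Gaussian ones.

The second bound is Chernoff's inequality. The third follows from the first by writing $e^{\lambda W^2/2}=\mathbb E_Ze^{\sqrt\lambda ZW}$ with $Z\sim\mathcal N(0,1)$. ∎

The last lemma gathers three classical facts on Gaussian measures. For (i), and for the Efron–Stein and Bernstein inequalities, see Boucheron, Lugosi and Massart (2013). Part (ii) is the Sudakov–Fernique inequality [Adler and Taylor (2007)], and (iii) is due to Nelson (1973).

**Lemma A.3.** *Let $Z$ be a standard Gaussian vector.*

*(i) If $F$ is 1-Lipschitz, then $\operatorname{Var}F(Z)\le1$ and $\mathbf P(F(Z)-\mathbb EF(Z)>\sqrt{2t})\le e^{-t}$ for all $t>0$.*

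*(ii) Let $(A_i)$ and $(B_i)$ be continuous Gaussian processes on a compact set. If $\mathbb EA_i=\mathbb EB_i$ and $\operatorname{Var}(A_i-A_j)\le\operatorname{Var}(B_i-B_j)$ for all $i,j$, then $\mathbb E\max_iA_i\le\mathbb E\max_iB_i$.*

*(iii) For $\varrho\in(0,1)$, let $\mathsf U_\varrho F(x)=\mathbb EF(\varrho x+\sqrt{1-\varrho^2}Z)$. Then $\|\mathsf U_\varrho F\|_{1+\varrho^{-2}}\le\|F\|_2$, where the norms are taken under the law of $Z$.*
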